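\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\maxcut}{maxcut}

\title{A Short Proof of NP-hardness for Generalized Cluster-wise Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized cluster-wise linear regression (CLR) divides entities, each carrying several observations, into clusters so that one regression per cluster leaves the least total squared error. Park, Jiang, Klabjan and Williams proved that the problem is NP-hard for two clusters by appealing to the hardness of minimum sum-of-squares clustering. We give a direct proof that rests on one identity: a graph can be written as regression data so that the error of every cluster is twice the number of edges inside it. The data take the values $0$ and $\pm1$ and meet all side conditions of the model. The same identity shows that the pricing problem of column generation is NP-complete. A separate short argument covers the special case used in the original proof, in which all design matrices are the identity.
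\end{abstract}

\section{Introduction}

Regression data often come in blocks that must be kept together, such as the weekly sales of one product. When a single block is too small to support a model, it is natural to pool similar blocks and fit one model to each pool. Park \textit{et al.} \cite{Park2017} formalized this task as generalized cluster-wise linear regression (CLR), calling each block an entity. Their main theorem says that the problem is NP-hard for two clusters when the dimension is part of the input.

Their proof observes that identity design matrices turn generalized CLR into minimum sum-of-squares clustering (MSSC), and then cites the hardness of MSSC \cite{Aloise2009}. The work therefore lies in the cited result. Its main obstacle is that every entity influences every coordinate of a centroid. Cluster sizes then appear in denominators, and a reduction has to control them.

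Regression allows this obstacle to be avoided, because an entity can ignore a coefficient. Take one entity per vertex of a graph and one coefficient per edge. One endpoint of the edge asks for the coefficient to be $1$, the other asks for $-1$, and the remaining entities ignore it. A cluster pays for the edge exactly when it contains both endpoints. The best two clusters are thus a maximum cut.

This note contains three proofs.
\begin{enumerate}[noitemsep]
\item We prove the main theorem of \cite{Park2017} by the reduction just described, for every fixed minimum cluster size and with data in $\{-1,0,1\}$. The only outside fact is NP-completeness of unweighted maximum cut.
\item We obtain the other theorem of \cite{Park2017}, on the pricing problem, from the same instance.
\item We reduce maximum cut directly to MSSC, so that the special case covered by the original proof is retained. The first two proofs do not depend on this one.
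\end{enumerate}

Section \ref{Sec:Formulations} defines the problems and states the theorems, and Section \ref{Sec:Conclusions} concludes. Appendix \ref{Sec:Proofs} contains the proofs. We first compare them with earlier arguments.

\subsection{Literature Review}

One route to the theorem passes through MSSC. Drineas \textit{et al.} \cite{Drineas2004} represented vertices by signed incidence vectors. Aloise \textit{et al.} \cite{Aloise2009} showed that their hardness proof was invalid and gave a correct one from densest cut, a problem whose own hardness needs a further reduction from maximum cut; see Bonsma \textit{et al.} \cite{Bonsma2012}. Dasgupta and Freund \cite{Dasgupta2009} build a distance matrix from a restricted not-all-equal satisfiability problem and then embed it in Euclidean space. Aman \textit{et al.} \cite{Aman2024} use incidence vectors and a balanced promise version of maximum cut, which they must first prove hard.

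The shortest earlier route that we know passes through ordinary CLR, which has one observation per entity. Yi \textit{et al.} \cite{Yi2014} and Lauer \cite{Lauer2016} encode a partition problem on $d$ integers by $2d+1$ equations. They show that $2d$ of the equations force two exactly fitting coefficient vectors to describe complementary subsets, that the last equation tests the sums, and conversely that a partition gives an exact fit. After padding to meet the side conditions of \cite{Park2017}, this also proves the theorem. It has the merit of applying to single observations and zero error, but it gives only weak NP-hardness.

The encoding that we use comes from the clustering of incomplete data, and we do not claim it as new. The closest work is that of Cho and Oh \cite[Appendix A]{Cho2021}, who follow Lee and Schulman \cite{Lee2013}. They put $1$ and $-1$ at the two ends of each edge and leave the other entries missing, and they reduce graph coloring to zero-cost clustering with three or more clusters. Related reductions from maximum cut are known for other two-cluster objectives, in haplotype assembly \cite{Lippert2002,Cilibrasi2005} and in the grouping of electricity customers \cite{Galvez2026}. Our step is to express missing entries by zero rows of a design matrix and to evaluate the error of every cluster exactly.

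The resulting proof differs from both routes in what it can omit. Compared with the first, it has no intermediate problem and no estimate involving cluster sizes. Compared with the second, it has no step that forces solutions into a special form and no separate converse, because every clustering is already a cut and one formula gives its cost. Our supplementary proof for MSSC does need a forcing step. For it we borrow incidence vectors from \cite{Drineas2004,Aloise2009} and the idea of pairs that a good solution must separate from \cite{Dasgupta2009,Bonsma2012}.

\section{Problem Formulations}\label{Sec:Formulations}

\subsection{The Generalized CLR Problem}

We keep the notation of \cite{Park2017} and write $[g]=\{1,\dots,g\}$. There are $I$ entities, $L$ observations per entity, and $J$ independent variables. Observation $l$ of entity $i$ consists of a rational response $y_{il}$ and rational predictors $x_{i1l},\dots,x_{iJl}$. The cost of a cluster $S\subseteq[I]$ is
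\begin{equation}\label{Eq:Cost}
c_S=\min_{\boldsymbol{\beta}\in\mathbb{R}^J}\ \sum_{i\in S}\sum_{l=1}^L\Big(y_{il}-\sum_{j=1}^J\beta_jx_{ijl}\Big)^2 .
\end{equation}
Given a number of clusters $K$ and a minimum cluster size $n$, the generalized CLR problem asks for a partition $(C_1,\dots,C_K)$ of $[I]$, with every $|C_k|\ge n$, that minimizes $\sum_k c_{C_k}$. Instances are required to satisfy
\begin{equation}\label{Eq:Side}
L\cdot n>J+1\qquad\text{and}\qquad I\ge K\cdot n .
\end{equation}
In a general dimension, $J$ and $L$ belong to the input. The first sentence below is Theorem 1 of \cite{Park2017}, and the second shows that the hardness is strong. Both are proved in Appendix \ref{Proof:CLR}.

\begin{theorem}\label{Th:CLR}
For $K=2$ and general dimension, generalized CLR is NP-hard. This holds for each fixed $n\ge1$, even if all $x_{ijl}$ and $y_{il}$ lie in $\{-1,0,1\}$.
\end{theorem}

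\noindent\textbf{Example} For the triangle with edges $\{1,2\}$, $\{2,3\}$, $\{1,3\}$, in this order, the reduction gives the three vertices the squared errors
\[
(1-\beta_1)^2+(1-\beta_3)^2,\qquad (1+\beta_1)^2+(1-\beta_2)^2,\qquad (1+\beta_2)^2+(1+\beta_3)^2 .
\]
Entities 1 and 2 disagree only about $\beta_1$, so $c_{\{1,2\}}=2$, while $c_{\{3\}}=0$. The total is twice the number of uncut edges.

\subsection{The Pricing Problem}

The column generation algorithm of \cite{Park2017} searches for a new cluster by solving
\begin{equation}\label{Eq:Pricing}
\min_{S\subseteq[I],\ |S|\ge n}\ c_S-\sum_{i\in S}\pi_i ,
\end{equation}
where the rational prices $\pi_i$ are given. The decision version asks whether this minimum is at most a given rational threshold. The next result contains Theorem 2 of \cite{Park2017} and is proved in Appendix \ref{Proof:Pricing}.

\begin{theorem}\label{Th:Pricing}
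For each fixed $n\ge1$, the decision version of \eqref{Eq:Pricing} is NP-complete, even if every $\pi_i$ equals $1$.
\end{theorem}

\subsection{Identity Design Matrices}

If $J=L$ and each matrix $(x_{ijl})_{j,l}$ is the identity, then $c_S$ is the sum of squared distances from the vectors $\boldsymbol{y}_i=(y_{i1},\dots,y_{iL})$, $i\in S$, to their centroid. This is the MSSC objective. Theorem \ref{Th:CLR} does not ask for such instances, but the original proof provides them. We recover them in Appendix \ref{Proof:MSSC} without using \cite{Aloise2009}.

\begin{theorem}\label{Th:MSSC}
For $K=2$ and general dimension, MSSC is NP-hard, and so is generalized CLR with identity design matrices for each fixed $n\ge2$.
\end{theorem}

\section{Conclusions}\label{Sec:Conclusions}

The cost of a cluster in generalized CLR can count the edges of an induced subgraph. Choosing two clusters is then the maximum cut problem, and choosing one cluster at unit prices is the independent set problem. Both hardness theorems of \cite{Park2017} follow from this fact, and neither requires any analysis of centroids.

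\begin{thebibliography}{99}

\bibitem{Aloise2009} D.~Aloise, A.~Deshpande, P.~Hansen, and P.~Popat. NP-hardness of Euclidean sum-of-squares clustering. \emph{Machine Learning}, 75(2):245--248, 2009.

\bibitem{Aman2024} E.~Aman, Karthik C.~S., and S.~Punna. On connections between $k$-coloring and Euclidean $k$-means. In \emph{Proceedings of ESA}, 2024. arXiv:2405.13877.

\bibitem{Bonsma2012} P.~Bonsma, H.~Broersma, V.~Patel, and A.~Pyatkin. The complexity of finding uniform sparsest cuts in various graph classes. \emph{Journal of Discrete Algorithms}, 14:136--149, 2012.

\bibitem{Cho2021} K.~Cho and E.~Oh. Linear-time approximation scheme for $k$-means clustering of affine subspaces. arXiv:2106.14176, 2021.

\bibitem{Cilibrasi2005} R.~Cilibrasi, L.~van Iersel, S.~Kelk, and J.~Tromp. On the complexity of several haplotyping problems. \emph{Lecture Notes in Computer Science}, 3692:128--139, 2005.

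\bibitem{Dasgupta2009} S.~Dasgupta and Y.~Freund. Random projection trees for vector quantization. \emph{IEEE Transactions on Information Theory}, 55(7), 2009. arXiv:0805.1390.

\bibitem{Drineas2004} P.~Drineas, A.~Frieze, R.~Kannan, S.~Vempala, and V.~Vinay. Clustering large graphs via the singular value decomposition. \emph{Machine Learning}, 56:9--33, 2004.

\bibitem{Edmonds1967} J.~Edmonds. Systems of distinct representatives and linear algebra. \emph{Journal of Research of the National Bureau of Standards}, 71B:241--245, 1967.

\bibitem{Galvez2026} R.~H. G\'alvez, G.~Martos Venturini, and I.~Mondrzak. Coincidence-maximizing customer clustering using smart meter data. arXiv:2610.28178, 2026.

\bibitem{Garey1979} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{Garey1976} M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoretical Computer Science}, 1(3):237--267, 1976.

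\bibitem{Lauer2016} F.~Lauer. On the complexity of switching linear regression. \emph{Automatica}, 74:80--83, 2016. arXiv:1510.06920.

\bibitem{Lee2013} E.~Lee and L.~J. Schulman. Clustering affine subspaces: Hardness and algorithms. In \emph{Proceedings of SODA}, 2013.

\bibitem{Lippert2002} R.~Lippert, R.~Schwartz, G.~Lancia, and S.~Istrail. Algorithmic strategies for the single nucleotide polymorphism haplotype assembly problem. \emph{Briefings in Bioinformatics}, 3(1):23--31, 2002.

\bibitem{Park2017} Y.~W. Park, Y.~Jiang, D.~Klabjan, and L.~Williams. Algorithms for generalized clusterwise linear regression. \emph{INFORMS Journal on Computing}, 29(2):301--317, 2017. arXiv:1607.01417.

\bibitem{Yi2014} X.~Yi, C.~Caramanis, and S.~Sanghavi. Alternating minimization for mixed linear regression. In \emph{Proceedings of ICML}, 2014. arXiv:1310.3745.

\end{thebibliography}

\appendix
\section*{APPENDIX}

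\section{Proof of Theorems}\label{Sec:Proofs}

\subsection{Proof of Theorem \ref{Th:CLR}}\label{Proof:CLR}

Let $\maxcut(G)$ be the largest number of edges joining a vertex set of $G$ to its complement. We reduce from the following problem, which is NP-complete \cite{Garey1976}.\newline
\emph{Instance}: A simple graph $G$ with $m\ge1$ edges, and an integer $q$;\newline
\emph{Question}: Is $\maxcut(G)\ge q$?

Add $2n$ isolated vertices to $G$, and let the vertices be the entities $1,\dots,I$. Set $J=m$ and $L=m+2$, so that \eqref{Eq:Side} holds. If the $j$th edge is $\{u,v\}$ with $u<v$, put
\[
x_{ujj}=x_{vjj}=1,\qquad y_{uj}=1,\qquad y_{vj}=-1 .
\]
All other data are zero. This takes polynomial time.

Edge $j$ gives entity $u$ the squared error $(1-\beta_j)^2$ and entity $v$ the squared error $(1+\beta_j)^2$. All other terms of \eqref{Eq:Cost} vanish, so each $\beta_j$ can be optimized separately. If $S$ contains both $u$ and $v$, the two squares add up to $2+2\beta_j^2$, whose minimum is $2$. Otherwise at most one of them is present, and the minimum is $0$. Writing $e(S)$ for the number of edges with both ends in $S$, we get
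\begin{equation}\label{Eq:Identity}
c_S=2e(S)\qquad\text{for every }S\subseteq[I].
\end{equation}

Hence $c_{C_1}+c_{C_2}$ is twice the number of edges that $(C_1,C_2)$ does not cut. Every cut of $G$ meets the size constraints once $n$ of the added vertices are placed on each side. The optimal value is therefore $2(m-\maxcut(G))$, which is at most $2(m-q)$ if and only if $\maxcut(G)\ge q$.
\hfill$\Box$

\subsection{Proof of Theorem \ref{Th:Pricing}}\label{Proof:Pricing}

The problem is in NP with certificate $S$. Indeed, any solution of the normal equations attains the minimum in \eqref{Eq:Cost}, and a consistent rational linear system can be solved exactly in polynomial time \cite{Edmonds1967}.

Let $\alpha(G)$ be the largest size of an independent set of $G$. As in \cite{Park2017}, the starting point for hardness is the following NP-complete problem \cite{Garey1979}.\newline
\emph{Instance}: A simple graph $G$ with $m\ge1$ edges, and an integer $q$;\newline
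\emph{Question}: Is $\alpha(G)\ge q$?

Use the data of Appendix \ref{Proof:CLR} and set every $\pi_i=1$. The enlarged graph has independence number $a=\alpha(G)+2n$, and by \eqref{Eq:Identity} the objective of \eqref{Eq:Pricing} is $2e(S)-|S|$. Deleting one end of each edge inside $S$ leaves an independent set, so $|S|-e(S)\le a$, and hence $2e(S)-|S|\ge-a$. A maximum independent set attains this bound and is feasible because $a\ge n$. The optimal value is therefore $-a$, which is at most $-(q+2n)$ if and only if $\alpha(G)\ge q$.
\hfill$\Box$

\subsection{Proof of Theorem \ref{Th:MSSC}}\label{Proof:MSSC}

We again reduce from maximum cut. Fix $n\ge1$, and let $G=([N],E)$ be a simple graph with $m\ge1$ edges. By adding isolated vertices we may assume $N\ge n$. Give each vertex $v$ a vector $\boldsymbol{p}_v\in\mathbb{Z}^{N+m}$, with coordinates indexed by the vertices and the edges. It equals $N$ at coordinate $v$, equals $1$ at each edge whose smaller end is $v$, equals $-1$ at each edge whose larger end is $v$, and is zero elsewhere. The $2N$ entities have response vectors $\pm\boldsymbol{p}_v$ and identity design matrices, so $J=L=N+m$.

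Let $(C_1,C_2)$ be a partition into nonempty clusters. The responses in $C_1$ add up to $\boldsymbol{\sigma}=\sum_v s_v\boldsymbol{p}_v$, where $s_v=\pm1$ if the pair $\pm\boldsymbol{p}_v$ is separated and $s_v=0$ otherwise. The responses in $C_2$ add up to $-\boldsymbol{\sigma}$. If $r$ pairs are separated, then
\begin{equation}\label{Eq:Sigma}
\|\boldsymbol{\sigma}\|^2=N^2r+\sum_{\{u,v\}\in E}(s_u-s_v)^2 .
\end{equation}
The minimum in \eqref{Eq:Cost} is attained at the centroid, so $c_S=\sum_{i\in S}\|\boldsymbol{y}_i\|^2-\|\sum_{i\in S}\boldsymbol{y}_i\|^2/|S|$. With $T=\sum_{i=1}^{2N}\|\boldsymbol{y}_i\|^2$, this gives
\[
c_{C_1}+c_{C_2}=T-2N\rho,\qquad\text{where }\rho=\frac{\|\boldsymbol{\sigma}\|^2}{|C_1|\,|C_2|}.
\]

Suppose $r=N$. Both clusters then have size $N$, so the partition is feasible. The signs $s_v$ describe a cut of $G$, and every cut arises in this way. If the cut has $w$ edges, \eqref{Eq:Sigma} gives $\rho=N+4w/N^2$.

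Suppose $r<N$. Each cluster has at least $r$ members, so $|C_1|\,|C_2|\ge r(2N-r)\ge r(N+1)$. The sum in \eqref{Eq:Sigma} is at most $\sum_{u<v}(s_u-s_v)^2=Nr-(\sum_vs_v)^2\le Nr$. Thus $\|\boldsymbol{\sigma}\|^2\le Nr(N+1)\le N|C_1|\,|C_2|$, that is, $\rho\le N$.

The optimal value is therefore $T-2N^2-8\maxcut(G)/N$, which is at most $T-2N^2-8q/N$ if and only if $\maxcut(G)\ge q$. The instance is built in polynomial time. For $n=1$ it is an instance of MSSC. For $n\ge2$ it satisfies \eqref{Eq:Side}, because $J=L\ge3$ and $I=2N\ge2n$.
\hfill$\Box$

\end{document}
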